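\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate,natbib,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\deff}{d_{\mathrm{eff}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{Cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{Lem}[thm]{Lemma}
\newtheorem{eg}[thm]{Example}
\numberwithin{equation}{section}

\title{Local Symmetry Can Leave the Curse of Dimensionality\\ Almost Intact in Lipschitz Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariance under a $k$-dimensional group of translations removes $k$ dimensions from the rate of nonparametric regression, even if the group is unknown. Christie and Aston asked what happens when the symmetry is only local. We show that almost the entire gain can be lost. Suppose that $f:\RR^d\to\RR$ is $\beta$-H\"older with $\beta\le1$, and that every point lies on a whole $k$-dimensional affine subspace on which $f$ is constant, where $k\le d/16$. For the integrated squared risk under the uniform design on the cube, we prove that this assumption removes at most $(Cd/\beta)\exp(-c\min(\sqrt d,d/k))$ dimensions from the minimax rate. For a small absolute constant $c_0$ and $k\le c_0d/\log d$, this tends to zero as $d\to\infty$. The bound persists when the estimator is given two candidate subspaces at every point, one of which is correct. The proof rests on a Nikodym-type construction. In the case of lines it gives at least a constant times $\delta^{-d+C\exp(-c\sqrt d)}$ points in $[0,1]^d$, each on a line that is $\delta$-far from all the other points. The previous bound for this minimal distance problem was $\delta^{-d+O(1/\log d)}$.
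\end{abstract}

\section{Introduction}

A $\beta$-H\"older regression function of $d$ uniformly distributed covariates can be estimated with integrated squared risk of order
\begin{equation}
\phi_n^{\beta,d}=n^{-\frac{2\beta}{2\beta+d}},
\end{equation}
and no better in the worst case \citep{stone}. \citet{ca} propose symmetry as a general way around this curse of dimensionality. If $f$ is invariant under a subgroup $G$ of a known Lie group, and the orbits of $G$ have dimension $k$, they obtain the rate $\phi_n^{\beta,d-k}$ without knowledge of $G$, under regularity conditions.

In their Section 6.1 they point out that a single global symmetry is a strong requirement. They suggest asking only that $f$ be constant on a connected piece of an orbit through each point, without requiring these pieces to fit together, and they ask how their estimator then performs. We study this question for the translation group, with the subgroup allowed to depend on the point. We call $f:\RR^d\to\RR$ \textbf{locally $k$-symmetric} if for every $x\in\RR^d$ there is a $k$-dimensional linear subspace $G_x$ with
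\begin{equation}\label{eq:local}
f(x+g)=f(x)\qquad\text{for all }g\in G_x.
\end{equation}
We insist on the whole orbit $x+G_x$, and on every point $x$. Our lower bounds therefore also apply to definitions that ask for only a piece of the orbit, or that allow other subgroups of the rigid motions.

\begin{eg}[Multi-Index Models]
If $f(x)=h(Tx)$ for a linear map $T$ of rank $d-k$, then \eqref{eq:local} holds with $G_x=\ker T$ at every point. This symmetry is global.
\end{eg}

\begin{eg}[Distance to the Nearer of Two Subspaces]
Let $f(u,v)=\min(\|u\|_2,\|v\|_2,1)$ on $\RR^{k+1}\times\RR^{k+1}$. Where $\|u\|_2\le\|v\|_2$, adding to $v$ any vector orthogonal to $v$ leaves $f$ unchanged. Elsewhere we can move $u$ in the same way. Thus $f$ is locally $k$-symmetric, although no non-zero translation preserves it.
\end{eg}

There is a natural reason to expect that \eqref{eq:local} removes $k$ dimensions. Averaging the responses in a thin neighbourhood of $x+G_x$ has the bias and variance of a $(d-k)$-dimensional problem. At the relevant resolution there are only polynomially many such neighbourhoods to choose from, so one might hope that the choice costs a logarithm. We show that, for $\beta\le1$ and $k$ small compared with $d$, it costs nearly everything that was to be gained.

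\subsection{Related Work}

\subsubsection{Global and Local Symmetries in Regression}
Rates governed by the quotient dimension were obtained for a known group by \citet{tj}, and for an unknown subgroup by \citet{ca}. \citet{soleymani} give efficient algorithms for unknown subgroups of a finite group. For an unknown global group of translations, \citet{serdyukova} proves that a logarithmic factor must be paid in the pointwise risk.

The closest positive result for orbits that vary with the point is that of \citet{wm}. Their regression function is constant on the normal fibres of an unknown $m$-dimensional manifold of positive reach. Under further geometric and rank conditions, they attain the $m$-dimensional rate up to logarithms. Those fibres are disjoint and vary regularly, whereas \eqref{eq:local} imposes no relation between the orbits at different points.

\subsubsection{Nikodym Sets and the Minimal Distance Problem}
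\citet{nikodym} found a subset of the square of full measure, each point of which lies on a line that meets the set nowhere else. \citet{falconer} extended this to affine subspaces in all dimensions. We need a quantitative version at a positive resolution $\delta$. For lines this is the \textit{minimal distance problem}: how many points can be placed in $[0,1]^j$ if each must lie on a line at distance at least $\delta$ from all the others?

In the plane the answer is $\delta^{-3/2+o(1)}$. The upper bound is due to \citet{cpz}, and the construction to \citet{pohoata}, following \citet{lz} and \citet{hpvz}. Write $\mathrm{PL}_j(\gamma)$ for the assertion that the answer in dimension $j$ is at most $\delta^{-j+\gamma-o(1)}$. \citet{mwz} prove $\mathrm{PL}_3(\gamma)$ for some $\gamma>0$. In high dimensions the best construction we know of is that of \citet[Corollary 1.17]{hpvz}, who refute $\mathrm{PL}_j(\gamma)$ in dimension $j=\exp(O(1/\gamma))$. This loses $O(1/\log j)$ in the exponent. For lines, our statistical argument gives nothing new unless the loss is below a constant multiple of $1/j$.

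Our construction borrows several ideas. Choosing a slope one digit at a time is standard in constructions of Kakeya and Nikodym type \citep{falconer,sawyer}, and a self-affine construction was used for the planar minimal distance problem by \citet{lz}. Our use of spherical shells follows \citet{behrend}. The product in Lemma \ref{lem:escape} is an analogue of the passage from weak Nikodym sets to Nikodym sets in \citet[Proposition 1.5]{hpvz}.

\subsection{Main Contributions}

Let $C,c>0$ denote absolute constants. We prove the following.
\begin{enumerate}[1)]
\item (Section \ref{sec:geometry}) For $j\ge2k$, the cube $[0,1]^j$ contains at least a constant times
\[
\delta^{-j+C\exp(-c\min(\sqrt j,\,j/k))}
\]
points, each on a $k$-dimensional affine subspace at distance at least $\delta$ from all the others. In particular, for small $\gamma$, $\mathrm{PL}_j(\gamma)$ already fails in dimension $j=O(\log^2(1/\gamma))$.

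\item (Section \ref{ssec:switch}) Any eight such configurations give a family of locally $k$-symmetric Lipschitz functions, with one freely chosen bit at each point of their product.

\item (Section \ref{ssec:rates}) For $0<\beta\le1$, $d\ge16k$, Gaussian noise and the uniform design, every estimator has worst case integrated risk at least a constant times
\[
n^{-\frac{2\beta+\eta}{2\beta+d}},\qquad \eta=C\exp\big(-c\min(\sqrt d,\,d/k)\big),
\]
over the locally $k$-symmetric functions in a $\beta$-H\"older ball. This remains true when each $G_x$ is known up to a choice between two subspaces.
\end{enumerate}
The third item is the main result. We have not optimised the constants, and the bounds are of interest only in high dimension.

\subsection{Other Notation}

We write $|x|$ for the Euclidean norm of a vector, $\|M\|$ for the operator norm of a matrix, and $|P|$ for the size of a finite set. The coordinatewise product of vectors is $u\odot v$, and $\TT=\RR/\ZZ$. The absolute constants $C,c$ may differ between statements. The constants hidden by $\lesssim$ and $\gtrsim$ may depend on the dimensions and on the fixed parameters $\beta,L,\sigma,\mu$ below. They never depend on $n$ or on a length scale.

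\section{Background}

\subsection{The Statistical Problem}\label{ssec:problem}

We observe $n$ independent pairs with
\[
Y_i=f(X_i)+\epsilon_i,\qquad X_i\sim\mu,\qquad \epsilon_i\sim N(0,\sigma^2),
\]
where $\sigma>0$ and the noise is independent of the covariates. Let $\Omega=[0,1]^d$. We assume throughout that $\mu$ has a bounded density on $\RR^d$ which is bounded away from zero on $\Omega$. The uniform distribution on $\Omega$ and the standard Gaussian distribution are both allowed.

Fix $0<\beta\le1$ and $L>0$. The \textbf{H\"older class} $\mathcal F(L,\beta)$ consists of the functions on $\RR^d$ with
\[
\|f\|_\infty+\sup_{x\ne x'}\frac{|f(x)-f(x')|}{|x-x'|^\beta}\le L.
\]
For $\beta=1$ this is a Lipschitz ball.

\subsection{Locally Symmetric Functions}

For $1\le k<d$, let $\mathcal F_k(L,\beta)$ be the set of locally $k$-symmetric members of $\mathcal F(L,\beta)$. Its \textbf{minimax risk} and \textbf{effective dimension} are
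\[
\mathcal R_n=\inf_{\hat f}\sup_{f\in\mathcal F_k(L,\beta)}\EE\int_\Omega(\hat f-f)^2\dd\mu,
\qquad
\deff=\inf\{D\ge0:\mathcal R_n=O(\phi_n^{\beta,D})\}.
\]
Thus $d-\deff$ is the number of dimensions that local symmetry removes. A \textbf{field} is an assignment of a $k$-dimensional subspace $G_x$ to each $x\in\RR^d$. The following elementary bounds serve as benchmarks.

\begin{prop}\label{prop:benchmark}
Given a field $(G_x)$, there is an estimator with risk $\lesssim\phi_n^{\beta,d-k}$ for all $f\in\mathcal F(L,\beta)$ that satisfy \eqref{eq:local} with this field. The constant does not depend on the field. If no field is given, $\mathcal R_n\lesssim\phi_n^{\beta,\min(d,2(d-k))}$.
\end{prop}

So knowledge of the field recovers all $k$ dimensions, however irregular the field is. The second bound shows that the gain cannot be close to zero when $k>d/2$.

\subsection{Exposed Sets}

A finite set $P\subseteq\RR^j$ is \textbf{$(k,\delta)$-exposed} if for every $p\in P$ there is a $k$-dimensional linear subspace $W_p$ such that
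\[
\dist(p',p+W_p)\ge\delta\qquad\text{for all }p'\in P\setminus\{p\}.
\]
Such a set is $\delta$-separated, so it has $\lesssim\delta^{-j}$ points if it lies in $[0,1]^j$ and $\delta\le1$.

\section{Large Exposed Sets}\label{sec:geometry}

We now show that the trivial bound $\delta^{-j}$ is almost attained in high dimension. It is convenient to work at unit resolution in a large cube. Write points as $(t,x)$ with $t\in\RR^q$ and $q=2k$. The subspace attached to $(t,x)$ will lie in the graph of a linear map $h\mapsto Vh$, and it must avoid the other points $(t+h,x')$. We treat each dyadic range of $|h|$ separately.

\subsection{Short Displacements}

For small $|h|$ we restrict $t$ alone.

\begin{Lem}\label{lem:shells}
Let $q=2k$. For every $R\ge1$ there is a $(k,1)$-exposed set $T\subseteq[0,R]^q$ with $|T|\gtrsim R^{q-3}$.
\end{Lem}

The loss $R^{-3}$ has an exponent independent of $k$. It will be affordable because we take $R$ to be a very small power of the side of the cube.

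\subsection{A Single Scale}

For $y\in\TT^r$ put
\[
S(y)=\frac1r\sum_{i=1}^r\cos(2\pi y_i),\qquad \chi(y)_i=\mathbf 1_{\cos(2\pi y_i)<0}.
\]
At a typical point $S(y)$ is close to $0$. If we hold fixed the coordinates with a positive cosine and scramble the others, then $S$ rises to about $1/\pi$. The point has then moved into a set of exponentially small measure. One matrix achieves this for a whole annulus of displacements.

\begin{Lem}\label{lem:one}
Let $C_1$ be a sufficiently large absolute constant and let $r\ge C_1q$. There are an $r\times q$ matrix $M$ with $\|M\|\le2\sqrt r$, and a Borel set $A\subseteq\TT^r$ of measure at least $1-e^{-r/1600}$, such that for all $y\in A$ and $1\le|h|\le2$,
\begin{equation}\label{eq:one}
S(y)\le0.1\qquad\text{and}\qquad S\big(y+\chi(y)\odot Mh\big)\ge0.2.
\end{equation}
\end{Lem}

\subsection{Many Scales in the Same Coordinates}

The number of dyadic scales grows as $\delta\to0$, so the same $r$ coordinates have to serve many of them. We call a sequence of integers $e_1>\dots>e_\Lambda$ a \textbf{chain} if consecutive terms differ by at least $40$ and $e_l\ge40(l+1)$ for every $l$. Each term of a chain will contribute a smaller correction to $V$ than the one before.

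\begin{Lem}\label{lem:chain}
Let $r\ge C_1q$, let $\varrho=3e^{-r/20000}$, and let $e_1>\dots>e_\Lambda$ be a chain. There are a random set $\mathcal S\subseteq\RR^q\times\RR^r$ and random linear maps $V_{t,x}:\RR^q\to\RR^r$, each of norm at most $2\sqrt r$, with the following properties.
\begin{enumerate}[(i)]
\item Each fixed point belongs to $\mathcal S$ with probability at least $(1-2\varrho)^\Lambda$.
\item If $(t,x)$ and $(t+h,x')$ belong to $\mathcal S$, and $2^{e_l}\le|h|\le2^{e_l+1}$ for some $l$, then $|x'-x-V_{t,x}h|\ge1$.
\end{enumerate}
\end{Lem}

For large $E$, eighty chains cover all the exponents between $E$ and $2E$. Each further $80r$ coordinates therefore halve the number of scales left to Lemma \ref{lem:shells}. Balancing this against the loss $\varrho$ at each scale gives the geometric result.

\begin{thm}\label{thm:exposed}
There are absolute constants $C,c>0$ such that, for all integers $k\ge1$ and $j\ge2k$ and all $0<\delta\le2$, there is a $(k,\delta)$-exposed set $P\subseteq[0,1]^j$ with
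\[
|P|\gtrsim\delta^{-j+C\exp(-c\min(\sqrt j,\,j/k))}.
\]
In particular, $\mathrm{PL}_j(\gamma)$ is false whenever $\gamma>Ce^{-c\sqrt j}$.
\end{thm}

\section{Limits of Adaptation to Local Symmetries}\label{sec:stat}

\subsection{Building Locally Symmetric Hypotheses}\label{ssec:switch}

The usual lower bound in regression adds small bumps to the zero function. An isolated bump violates \eqref{eq:local}, so we need a background on which a bump can be switched on or off without destroying the symmetry at any point. For $a\in[0,1]^4$ define
\begin{align*}
F_0(a)&=\max\{\min(1-a_1,a_3),\ \min(1-a_2,a_4)\},\\
F_1(a)&=\max\{F_0(a),\ \min(a_3,a_4)\}.
\end{align*}

\begin{Lem}\label{lem:switch}
The functions $F_0$ and $F_1$ have the following properties.
\begin{enumerate}[(i)]
\item If some $a_i=0$, then $F_0(a)=F_1(a)$.
\item If every $a_i\ge3/4$, then $F_1(a)-F_0(a)\ge1/2$.
\item For each $a$ and $\theta\in\{0,1\}$ there is an index $i$ such that replacing $a_i$ by any number in $[0,a_i]$ leaves $F_\theta(a)$ unchanged.
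\end{enumerate}
\end{Lem}

We will take each $a_i$ to be a sum of the bumps $\psi_z(u)=\max(0,1-|u-z|/\delta)$, in its own block of covariates. To use (iii), we need a subspace through every point along which none of these bumps rises above its value at that point.

\begin{Lem}\label{lem:escape}
Let $P\subseteq\RR^j$ and $P'\subseteq\RR^{j'}$ be $(k,2\delta)$-exposed, with $j,j'\ge k\ge1$. For every $u\in\RR^{j+j'}$ there is a $k$-dimensional subspace $W(u)$ such that
\[
\psi_z(u+w)\le\psi_z(u)\qquad\text{for all }w\in W(u)\text{ and }z\in P\times P'.
\]
\end{Lem}

Given two fields $G^0$ and $G^1$, consider the functions $f\in\mathcal F(L,\beta)$ such that, at every $x$, equation \eqref{eq:local} holds with $G_x=G^0_x$ or with $G_x=G^1_x$. Let $\mathcal R_n(G^0,G^1)$ be the minimax risk over this class. The estimator may depend on both fields, and $\mathcal R_n\ge\mathcal R_n(G^0,G^1)$.

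\begin{prop}\label{prop:reduction}
Let $d=j_1+\dots+j_8$ with every $j_i\ge k$, and let $\delta=n^{-1/(2\beta+d)}$. If $P_i\subseteq[0,1]^{j_i}$ are $(k,2\delta)$-exposed, then there are fields $G^0,G^1$ with
\[
\mathcal R_n(G^0,G^1)\gtrsim\frac1n\prod_{i=1}^8|P_i|.
\]
\end{prop}

\subsection{Lower Bounds on the Integrated Risk}\label{ssec:rates}

\begin{thm}\label{thm:main}
There are absolute constants $C,c>0$ with the following property. In the model of Section \ref{ssec:problem}, let $0<\beta\le1$ and $1\le k\le d/16$. For every $n$ there are fields $G^0,G^1$ such that
\[
\mathcal R_n\ge\mathcal R_n(G^0,G^1)\gtrsim n^{-\frac{2\beta+\eta}{2\beta+d}},
\qquad
\eta=C\exp\big(-c\min(\sqrt d,\,d/k)\big).
\]
Consequently $0\le d-\deff\le d\eta/\beta$.
\end{thm}

\begin{Cor}\label{cor:gain}
Fix $0<\beta\le1$ and let $d\to\infty$. The number of dimensions removed by local $k$-symmetry is
\begin{enumerate}[(i)]
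\item $O(de^{-c\sqrt d})$ if $k\le\sqrt d$;
\item $O(1/d)$ if $k\le c_0d/\log d$, for an absolute constant $c_0>0$;
\item $o(k)$ if $k=o(d)$.
\end{enumerate}
\end{Cor}

Translations act smoothly, faithfully and properly, the action is Lipschitz, and there are no singular orbits. For $k=1$ and $\beta\in[1/2,1]$, the condition $k\le2\beta$ in assumption (Q2) of \citet{ca} holds too. So in high dimension their rate $\phi_n^{\beta,d-k}$ is lost as soon as the subgroup may depend on the point, even with their other conditions on the action and the design in place. This applies to their Best Locally Symmetric Estimator and to any replacement for it.

\section{Discussion}

\subsection{Is There Any Gain at All?}

For lines in high dimension, Theorem \ref{thm:main} determines $\deff$ up to an error smaller than any power of $1/d$. It does not decide whether $\deff<d$. Proposition \ref{prop:reduction} shows why this may be hard. Let $k=1$ and $d=8j$, and suppose that $\mathcal R_n\lesssim n^{-(2\beta+8\gamma)/(2\beta+d)}$ for some $\gamma>0$. Taking the eight sets equal gives $|P|\lesssim\delta^{-j+\gamma}$ for every $(1,2\delta)$-exposed $P\subseteq[0,1]^j$. Hence any polynomial improvement on the unstructured rate would prove $\mathrm{PL}_j(\gamma)$ for some $\gamma>0$, which \citet{hpvz} list as open for $j\ge4$.

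\subsection{Smoother Functions and Larger Orbits}

The functions $F_0$ and $F_1$ have corners, and smoothing need not preserve Lemma \ref{lem:switch}(iii). Our argument therefore says nothing about $\beta>1$, where local symmetry may be more rigid. We also leave open the size of $k$ at which the gain ceases to vanish. By Corollary \ref{cor:gain} and Proposition \ref{prop:benchmark}, it lies between $c_0d/\log d$ and $d/2+1$.

\section{Proofs}

\subsection{Proof in Section 2}

\begin{proof}[Proof of Proposition \ref{prop:benchmark}]
Put $D=d-k$ in the first case and $D=\min(d,2(d-k))$ in the second. Let $f,f'$ belong to the class in question and let $x\in\Omega$. Then $f-f'$ is constant on an affine subspace through $x$ of codimension at most $D$, namely the common orbit in the first case and the intersection of the two orbits in the second.

Take an extreme point of the intersection of this subspace with $\Omega$. It lies on a face of $\Omega$ of dimension at most $D$, because a face of higher dimension shares a non-zero direction with the subspace. Hence $\sup_\Omega|f-f'|$ is attained on the union of the $D$-dimensional faces.

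By Lemma \ref{lem:ls}(i), applied on each of these faces, the class has an $\varepsilon$-net in the supremum norm on $\Omega$ whose logarithmic size is $\lesssim\varepsilon^{-D/\beta}$. Condition on the number $n'$ of covariates in $\Omega$, and use least squares over this net with $\varepsilon=(1+n')^{-\beta/(2\beta+D)}$. By Lemma \ref{lem:ls}(ii), the conditional risk is $\lesssim(1+n')^{-2\beta/(2\beta+D)}$; this is trivial if $n'=0$. Jensen's inequality and $\EE(1+n')^{-1}\le(n\mu(\Omega))^{-1}$ finish the proof.
\end{proof}

\subsection{Proofs in Section 3}

We use the following observation twice. If $T\subseteq[0,R]^q$, then distinct copies of $T$ in the periodic set $T+3R\ZZ^q$ are at distance at least $2R$. By averaging, for every $H>0$ some translate of this periodic set has at least $|T|(H/3R)^q$ points in $[0,H]^q$. We call the set of these points a \textbf{periodisation} of $T$ in $[0,H]^q$. If $T$ is exposed, each point inherits a subspace $W_t$ from its copy.

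\begin{proof}[Proof of Lemma \ref{lem:shells}]
Let $\alpha_0=q$ and $\alpha_s=1+\alpha_{s-1}/2$. We show by induction on $s\le k$ that, for all $R\ge1$, the cube $[0,R]^q$ contains a $(q-s,1)$-exposed set with $\gtrsim R^{q-\alpha_s}$ points. For $s=0$ take a single point.

For the inductive step put $R'=\sqrt{qR}$. Take the set for $s-1$ in $[0,R']^q$ and periodise it in $[0,R]^q$. This gives $\gtrsim R^{q-\alpha_{s-1}/2}$ points. The integer $\lfloor|t|^2/R\rfloor$ takes at most $qR+1$ values on the cube, so it is constant on a subset $T$ with $\gtrsim R^{q-\alpha_s}$ points.

To $t\in T$ attach a $(q-s)$-dimensional subspace $W\subseteq W_t\cap t^\perp$. Suppose that $t+h\in T$ and $\dist(h,W)<1$. Then $|\langle t,h\rangle|\le|t|\le\sqrt qR$, and so
\[
|h|^2=|t+h|^2-|t|^2-2\langle t,h\rangle\le R+2\sqrt qR<(2R')^2.
\]
Thus $t$ and $t+h$ lie in the same copy. Since $\dist(h,W_t)<1$, the inductive hypothesis gives $h=0$.

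Finally $q-k=k$ and $\alpha_k=2+(2k-2)2^{-k}\le3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:one}]
Let $M$ have independent standard Gaussian entries, and let $y$ be uniform on $\TT^r$ and independent of $M$. The positive and negative parts of $\cos(2\pi y_i)$ both have mean $1/\pi$. For fixed $h$ with $|h|\ge1$, the $r$ cosines in $S(y+\chi(y)\odot Mh)$ are therefore independent with mean
\[
\tfrac1\pi\big(1-e^{-2\pi^2|h|^2}\big)>0.3.
\]
By Hoeffding's inequality, their average is below $0.25$ with probability at most $e^{-r/800}$. The same bound holds for $\PP(S(y)>0.1)$. By Lemma \ref{lem:gauss} it also holds for $\PP(\|M\|>2\sqrt r)$ once $r\ge16q$.

The annulus $1\le|h|\le2$ contains a $(1/300)$-net with at most $1201^q$ points. If $\|M\|\le2\sqrt r$, the map $h\mapsto S(y+\chi(y)\odot Mh)$ is $4\pi$-Lipschitz, and $4\pi/300<0.05$. So the norm bound holds, and \eqref{eq:one} holds on the whole annulus, outside an event of probability at most
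\[
(1201^q+2)e^{-r/800}\le e^{-r/1600},
\]
provided $C_1$ is large. By Fubini's theorem we can fix $M$ so that the conditional probability of this event is no larger. Let $A$ be the set of $y$ for which it does not occur.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
We take $C_1$ large enough that $4r\varrho\le1/2$ for all $r\ge C_1$.

\textit{Construction.} Take $M$ and $A$ from Lemma \ref{lem:one}. Put $K=2^{40}$ and $w_l=2^{e_l}K^{-l}$, so that $w_l\ge K$. Let $\xi_1,\dots,\xi_\Lambda$ be independent and uniform on $\TT^r$; the same shifts are used for all points. Given $(t,x)$, set $v_0=0\in\RR^r$ and define recursively
\begin{equation}\label{eq:recursion}
y_l=\xi_l+\frac{x-v_{l-1}\odot Mt}{w_l}\pmod 1,
\qquad
v_l=v_{l-1}+K^{-l}\chi(y_l).
\end{equation}
Let $v=v_\Lambda\in[0,1]^r$ and $V_{t,x}h=v\odot Mh$. This map has norm at most $2\sqrt r$.

The indicator in $\chi$ changes value only on $\Gamma=\{1/4,3/4\}\subseteq\TT$. We put $(t,x)$ in $\mathcal S$ if the following hold for every $l$.
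\begin{enumerate}[(G1)]
\item $y_l\in A$.
\item $\dist(y_{l,i},\Gamma)>K^{-r/2}$ for every $i$.
\item At most $r/100$ indices $i$ satisfy $\dist(y_{l-a,i},\Gamma)\le K^{-a/2}$ for some $1\le a\le\min(r,l-1)$.
\end{enumerate}

\textit{Proof of (i).} Fix $(t,x)$. The vector $v_{l-1}$ depends only on $\xi_1,\dots,\xi_{l-1}$, so $y_1,\dots,y_\Lambda$ are independent and uniform on $\TT^r$. For a given $l$, condition (G1) fails with probability at most $e^{-r/1600}$, and (G2) with probability at most $4rK^{-r/2}$. In (G3) the indices are counted independently, each with probability at most $4\sum_{a\ge1}K^{-a/2}<1/200$. By Hoeffding's inequality, (G3) fails with probability at most $e^{-r/20000}$.

The event $B_l$ that one of the three conditions fails at level $l$ thus has probability at most $\varrho$. It depends only on those $y_s$ with $l-r\le s\le l$, so it is independent of the family $\{B_{l'}:|l'-l|>r\}$. Since
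\[
2\varrho(1-2\varrho)^{2r}\ge2\varrho(1-4r\varrho)\ge\varrho,
\]
the local lemma (Lemma \ref{lem:lll}) gives (i).

\textit{Proof of (ii).} Use primes for the quantities in \eqref{eq:recursion} belonging to $(t+h,x')$. Suppose for a contradiction that $b=x'-x-v\odot Mh$ has $|b|<1$. Put $\zeta=2^{-e_l}Mh$. Then $|\zeta|\le4\sqrt r$, so $\sum_i|\zeta_i|\le4r$.

Discard the indices with $|\zeta_i|>400$, and those counted in (G3) at level $l$ for the point $(t,x)$. At most $r/50$ indices are discarded. Fix a remaining index $i$. Then
\begin{equation}\label{eq:margin}
\dist(y_{l-a,i},\Gamma)>K^{-a/2}\qquad\text{for all }1\le a<l,
\end{equation}
where the case $a>r$ follows from (G2) at level $l-a$.

Suppose that $1\le s\le l$ and $v'_{s-1,i}=v_{s-1,i}$. Subtracting the two recursions gives, modulo $1$,
\begin{equation}\label{eq:difference}
y'_{s,i}-y_{s,i}
=\frac{(v_i-v_{s-1,i})(Mh)_i+b_i}{w_s}
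=2^{e_l-e_s}\big(\chi(y_s)_i+\tau_s\big)\zeta_i+\frac{b_i}{w_s},
\end{equation}
where $v_i$ denotes the $i$th coordinate of $v$, and $\tau_s=\sum_{s'>s}K^{s-s'}\chi(y_{s'})_i\in[0,2/K]$.

If $s=l-a$ with $a\ge1$, then both $2^{e_l-e_s}$ and $1/w_s$ are at most $K^{-a}$. The right side of \eqref{eq:difference} is then at most $801K^{-a}\le K^{-a/2}$ in absolute value. By \eqref{eq:margin} we have $\chi(y'_s)_i=\chi(y_s)_i$, and hence $v'_{s,i}=v_{s,i}$. Since $v'_0=v_0$, induction gives $v'_{l-1,i}=v_{l-1,i}$.

We can now use \eqref{eq:difference} with $s=l$. It shows that $y'_{l,i}$ is within $801/K$ of $y_{l,i}+\chi(y_l)_i\zeta_i$. This holds for every index that was not discarded, so
\[
S(y'_l)\ge S\big(y_l+\chi(y_l)\odot\zeta\big)-\frac2{50}-\frac{2\pi\cdot801}{K}>0.1.
\]
The last step uses \eqref{eq:one} for $y_l\in A$ and the displacement $2^{-e_l}h$. This contradicts $y'_l\in A$.
\end{proof}

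\begin{proof}[Proof of Theorem \ref{thm:exposed}]
Put
\[
q=2k,\qquad r=\lceil C_1\max(q,\sqrt j)\rceil,\qquad N=\Big\lfloor\frac{j-q}{80r}\Big\rfloor\ge0.
\]
For an integer $E_0\ge160$, let $J=2^NE_0$, $R=2^{E_0}$ and $H=2^J/\sqrt q$.

\textit{The chains.} Split the integers in $[E_0,J)$ into the $N$ ranges $[E,2E)$ with $E=E_0,2E_0,\dots,2^{N-1}E_0$, and split each range into residue classes modulo $80$. A class has $\Lambda\le E/80+1$ elements, and $40(\Lambda+1)\le E/2+80\le E$. Listed in decreasing order, it is therefore a chain. Give each of these $80N$ chains its own block of $r$ coordinates in $\RR^{j-q}$, and apply Lemma \ref{lem:chain} to the chains independently.

\textit{The points.} Take $T\subseteq[0,R]^q$ from Lemma \ref{lem:shells}, and let $T^*$ be a periodisation of $T$ in $[0,H]^q$. The candidate points are
\[
(t,x)\in T^*\times(\ZZ\cap[0,H])^{j-q},
\]
and there are $\gtrsim H^jR^{-3}$ of them. Keep a candidate if, for every chain, the pair formed by $t$ and the corresponding block of $x$ lies in the random set of that chain. The chains have total length at most $J$, so each candidate is kept with probability at least $(1-2\varrho)^J\ge2^{-4\varrho J}$. For some outcome, the set $P$ of kept points therefore satisfies
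\begin{equation}\label{eq:count}
|P|\gtrsim H^{j-\gamma},\qquad\gamma=3\cdot2^{-N}+4\varrho.
\end{equation}

\textit{The subspaces.} For $(t,x)\in P$, let $V:\RR^q\to\RR^{j-q}$ be given on each block by the map from Lemma \ref{lem:chain}, and by zero on the unused coordinates. Then $\|V\|^2\le80N\cdot4r\le4j$. Attach to $(t,x)$ the $k$-dimensional subspace $\{(w,Vw):w\in W_t\}$.

Let $\lambda=1/(3\sqrt j)$. Suppose that $(t+h,x')\in P$ is at distance less than $\lambda$ from $(t+w,x+Vw)$ for some $w\in W_t$. Then
\[
\dist(h,W_t)<1,\qquad |x'-x-Vh|<\lambda(1+2\sqrt j)\le1.
\]
We have $|h|\le2^J$. If $|h|\ge2R$, then $2^e\le|h|\le2^{e+1}$ for some integer $e\in[E_0,J)$. This contradicts Lemma \ref{lem:chain}(ii) for the chain containing $e$. So $|h|<2R$, and $t$ and $t+h$ lie in the same copy of $T$. That copy is $(k,1)$-exposed, so $h=0$. Then $|x'-x|<1$, which forces $x'=x$. Hence $P$ is $(k,\lambda)$-exposed.

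\textit{Rescaling.} For small $\delta$, take the largest $E_0$ with $\lambda/H\ge\delta$. Successive values of $H$ have the fixed ratio $2^{2^N}$, so $H\gtrsim1/\delta$. The set $H^{-1}P\subseteq[0,1]^j$ is $(k,\delta)$-exposed, and by \eqref{eq:count} it has $\gtrsim\delta^{-j+\gamma}$ points. For $\delta$ bounded away from zero, a single point suffices. Finally, $N\ge j/(80r)-2$ and $r\ge\sqrt j$, so $\gamma\le C\exp(-c\min(\sqrt j,j/k))$.
\end{proof}

\subsection{Proofs in Section 4}

\begin{proof}[Proof of Lemma \ref{lem:switch}]
For (i), if $a_1=0$ then $F_0\ge a_3$, and if $a_2=0$ then $F_0\ge a_4$. If $a_3=0$ or $a_4=0$, then $\min(a_3,a_4)=0$. In each case $F_0\ge\min(a_3,a_4)$. For (ii), we have $F_0\le1/4$ and $F_1\ge3/4$.

For (iii), consider a term that attains the maximum defining $F_\theta(a)$. If it is $\min(1-a_1,a_3)$, lower $a_4$: this term is unchanged and no other term increases. If it is $\min(1-a_2,a_4)$, lower $a_3$. Otherwise $\theta=1$ and $F_1(a)=\min(a_3,a_4)$. If this equals $a_3$, lower $a_1$: the only term affected is $\min(1-a_1,a_3)$, which stays at most $a_3$. If it equals $a_4$, lower $a_2$.
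\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:escape}]
Write $u=(u_1,u_2)\in\RR^j\times\RR^{j'}$. If $\dist(u_1,P)\ge\delta$, every $\psi_z$ vanishes on $\{u_1\}\times\RR^{j'}$, and any $k$-dimensional subspace of $\{0\}\times\RR^{j'}$ will do. The case $\dist(u_2,P')\ge\delta$ is symmetric.

Otherwise $|u_1-p|<\delta$ and $|u_2-p'|<\delta$ for some $z_0=(p,p')\in P\times P'$. Since $2k-1\ge k$, we can choose a $k$-dimensional $W(u)\subseteq W_p\times W_{p'}$ orthogonal to $u-z_0$. Let $w=(w_1,w_2)\in W(u)$. Then $|u+w-z_0|\ge|u-z_0|$, which is the claim for $z_0$.

Any other $z$ differs from $z_0$ in one component. Suppose, by symmetry, that its first component is $\tilde p\ne p$. Then
\[
|u_1+w_1-\tilde p|\ge|p+w_1-\tilde p|-|u_1-p|\ge\delta,
\]
so $\psi_z(u+w)=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reduction}]
\textit{The hypotheses.} Write $x=(u_1,\dots,u_4)$ with $u_i\in\RR^{j_{2i-1}+j_{2i}}$. Put
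\[
Z_i=P_{2i-1}\times P_{2i},\qquad Z=Z_1\times\dots\times Z_4\subseteq\Omega,\qquad a_i(x)=\max_{z\in Z_i}\psi_z(u_i).
\]
For $z=(z_1,\dots,z_4)\in Z$, define the cell $Q_z=\{x:|u_i-z_i|<\delta\text{ for all }i\}$. The cells are open, and they are disjoint because each $Z_i$ is $2\delta$-separated. For $\omega\in\{0,1\}^Z$, let $\theta_\omega(x)=\omega_z$ if $x\in Q_z$, and $\theta_\omega(x)=0$ if $x$ is in no cell. Define
\[
g_\omega(x)=F_{\theta_\omega(x)}(a(x))\in[0,1].
\]
If $x$ is in no cell, then some $a_i(x)=0$. By Lemma \ref{lem:switch}(i),
\begin{equation}\label{eq:outside}
g_\omega=F_0\circ a=F_1\circ a\qquad\text{outside the cells.}
\end{equation}

\textit{Smoothness.} Both $F_0\circ a$ and $F_1\circ a$ are $(1/\delta)$-Lipschitz. A line segment either lies in a single cell or contains a point in no cell. In the second case we split it at that point and use \eqref{eq:outside}. It follows that $g_\omega$ is $(1/\delta)$-Lipschitz, and so
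\[
|g_\omega(x)-g_\omega(x')|\le\min(1,|x-x'|/\delta)\le(|x-x'|/\delta)^\beta.
\]
Thus $f_\omega=\kappa\delta^\beta g_\omega$ belongs to $\mathcal F(L,\beta)$ whenever $0<\kappa\le L/2$.

\textit{Symmetry.} Given $x$ and $\theta\in\{0,1\}$, take the index $i$ from Lemma \ref{lem:switch}(iii) at $a(x)$. Let $G^\theta_x$ be the subspace $W(u_i)$ of Lemma \ref{lem:escape}, placed in the $i$th block. These two fields do not depend on $\omega$.

Let $\theta=\theta_\omega(x)$ and $x'\in x+G^\theta_x$. No bump is larger at $x'$ than at $x$, so if $x'$ lies in a cell then $x$ lies in the same cell. Together with \eqref{eq:outside}, this gives $g_\omega(x')=F_\theta(a(x'))$. Moreover $a_i(x')\le a_i(x)$, and the other three coordinates of $a$ are unchanged. By the choice of $i$, we get $g_\omega(x')=g_\omega(x)$. So $f_\omega$ satisfies \eqref{eq:local} at every $x$ with one of the two subspaces $G_x^0,G_x^1$.

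\textit{The risk.} We use Assouad's argument \citep[Chapter 2]{tsybakov}. Let $\omega$ and $\omega'$ differ only at $z$. Then $f_\omega-f_{\omega'}$ is bounded by $\kappa\delta^\beta$ and vanishes outside $Q_z$, and $\mu(Q_z)\lesssim\delta^d$. The Kullback--Leibler divergence between the two laws of the sample is
\[
\frac n{2\sigma^2}\int(f_\omega-f_{\omega'})^2\dd\mu\lesssim\kappa^2n\delta^{2\beta+d}=\kappa^2.
\]
Fix $\kappa$, independently of $n$, so that this is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

By Lemma \ref{lem:switch}(ii), $|f_\omega-f_{\omega'}|\ge\kappa\delta^\beta/2$ on the ball of radius $\delta/4$ about $z$. At least one orthant of this ball lies in $\Omega$. Hence
\[
\Delta_z:=\int_{\Omega\cap Q_z}(f_\omega-f_{\omega'})^2\dd\mu\gtrsim\delta^{2\beta+d}=\frac1n.
\]
For any estimator $\hat f$, put $\ell_z(\omega)=\int_{\Omega\cap Q_z}(\hat f-f_\omega)^2\dd\mu$. For every sample, $\ell_z(\omega)+\ell_z(\omega')\ge\Delta_z/2$. The total variation bound then gives
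\[
\EE_\omega\ell_z(\omega)+\EE_{\omega'}\ell_z(\omega')\ge\Delta_z/4.
\]
Averaging over $\omega$ and summing over the disjoint cells, we obtain
\[
\max_\omega\EE_\omega\int_\Omega(\hat f-f_\omega)^2\dd\mu\ge\frac18\sum_{z\in Z}\Delta_z\gtrsim\frac{|Z|}n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $d=j_1+\dots+j_8$ with every $j_i\ge\lfloor d/8\rfloor\ge\max(2k,d/16)$. Let $\delta=n^{-1/(2\beta+d)}$. After adjusting $C$ and $c$, Theorem \ref{thm:exposed} gives $(k,2\delta)$-exposed sets $P_i\subseteq[0,1]^{j_i}$ with $\prod_i|P_i|\gtrsim\delta^{-d+\eta}$. By Proposition \ref{prop:reduction},
\[
\mathcal R_n(G^0,G^1)\gtrsim n^{-1}\delta^{-d+\eta}=n^{-\frac{2\beta+\eta}{2\beta+d}}.
\]
If $\mathcal R_n=O(\phi_n^{\beta,D})$, then $2\beta/(2\beta+D)\le(2\beta+\eta)/(2\beta+d)$. Rearranging, and using $2\beta\le d$,
\[
d-D\le\frac{(2\beta+d)\eta}{2\beta+\eta}\le\frac{d\eta}{\beta}.
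\]
The inequality $\deff\le d$ follows from Proposition \ref{prop:benchmark}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gain}]
In each case $d\ge16k$ for large $d$, so Theorem \ref{thm:main} gives
\[
d-\deff\le\frac{Cd}\beta\max\big(e^{-c\sqrt d},e^{-cd/k}\big).
\]
This gives (i), and it gives (ii) with $c_0=c/2$. For (iii), divide by $k$ and note that $de^{-c\sqrt d}$ and $(d/k)e^{-cd/k}$ both tend to zero.
\end{proof}

\appendix
\section{Useful Lemmas}

Besides the inequalities of Hoeffding and Pinsker, the proofs use the following published results.

\begin{Lem}[Lov\'asz Local Lemma; {\citealp[Lemma 5.1.1]{as}}]\label{lem:lll}
Suppose that each of the events $B_1,\dots,B_\Lambda$ is mutually independent of all but at most $D$ of the others. If $0\le s<1$ and $\PP(B_l)\le s(1-s)^D$ for every $l$, then with probability at least $(1-s)^\Lambda$ none of the events occurs.
\end{Lem}

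\begin{Lem}[{\citealp[Theorem II.13]{ds}}]\label{lem:gauss}
If $M$ is an $r\times q$ matrix of independent standard Gaussian variables, then $\PP(\|M\|>\sqrt r+\sqrt q+s)\le e^{-s^2/2}$ for all $s>0$.
\end{Lem}

\begin{Lem}\label{lem:ls}
\begin{enumerate}[(i)]
\item \citep{kt} For $0<\varepsilon\le1$, the $(L,\beta)$-H\"older ball on $[0,1]^D$ has an $\varepsilon$-net in the supremum norm whose logarithmic size is $\lesssim\varepsilon^{-D/\beta}$.
\item \citep[Lemma 4]{sh} Consider regression with $n$ observations, $N(0,\sigma^2)$ noise and any design distribution on $[0,1]^d$. Suppose that $f$ and all members of a finite class $\mathcal N$ are bounded by $L$. Then least squares over $\mathcal N$ has integrated squared risk at most
\[
C_{L,\sigma}\Big(\min_{g\in\mathcal N}\|g-f\|_\infty^2+\frac{1+\log|\mathcal N|}{n}\Big).
\]
\end{enumerate}
\end{Lem}

\end{document}
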